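# CARDINALITY CONSTRAINTS AND THE KANZOW–SCHWARTZ REGULARIZATION: A SHORT PROOF OF CONVERGENCE TO M-STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burdakov, Kanzow, and Schwartz introduced a regularization method for cardinality-constrained programs with continuously differentiable data. They showed that, as the regularization parameter $t$ tends to zero, a limit of KKT points of the subproblems is M-stationary if it satisfies the constraint qualification CC-CPLD. We give a short proof under the same assumptions. Every KKT point of a subproblem satisfies $(x_i^2-t^2)\,\partial_i\mathcal L=0$, where $\mathcal L$ is the Lagrangian without the cardinality constraint, and M-stationarity is this equation at $t=0$. One application of Carathéodory's theorem then completes the argument. Under CC-CPLD, the same tools cover inexact KKT points with vanishing errors, and they give the Guignard constraint qualification for the subproblems near the reference point when $t$ is small.

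**Key words.** cardinality constraints, regularization method, M-stationarity, constant positive linear dependence, Guignard constraint qualification

**AMS subject classifications.** 90C30, 90C46, 65K05

## 1. Introduction

Our subject is the problem

$$\min_x f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad \|x\|_0\le\kappa. \tag{1.1}$$

The maps $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $h:\mathbb R^n\to\mathbb R^p$ are continuously differentiable, $\|x\|_0$ counts the nonzero entries of $x$, and $0<\kappa<n$ is an integer. Burdakov, Kanzow, and Schwartz [5] replace (1.1) by the relaxed program

$$\min_{x,y} f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad e^Ty\ge n-\kappa,\quad 0\le y\le e,\quad x_iy_i=0\ \ \forall i, \tag{1.2}$$

and regularize the last constraints by the technique of [8]. Their main result [5, Theorem 5.3] states that a limit of KKT points of the regularized programs, with parameter tending to zero, is M-stationary whenever it satisfies CC-CPLD.

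The proof in [5] merges the multipliers of the regularized constraints into a new multiplier and finds its support by a case analysis. It then shows by contradiction that suitably reduced multipliers are bounded, and passes to the limit again. The analysis of switching constraints in [6] also relies on merged multipliers and a boundedness argument. Kanzow, Raharja, and Schwartz [7] allow inexactly solved subproblems. They introduce a sequential optimality condition, verify it for the limit, and obtain M-stationarity from a weak constraint qualification of cone-continuity type. Further regularizations are studied in [3, 4] under CC-MFCQ, which is stronger than CC-CPLD.

Our proof rests on the identity (3.3), which holds at each individual KKT point and involves neither $y$ nor any multiplier other than those of $g$ and $h$. It replaces the construction of the merged multiplier and the case analysis. The remaining limit argument, Lemma 2.3, is classical in nonlinear programming [12, 1, 2]. We claim no novelty for it, but we prove it in full so that nothing is left to a citation.

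Section 2 contains the definitions and Lemma 2.3. The main theorem is proved in section 3. Section 4, which is not needed for that proof, applies the same tools to inexact KKT points and to the second result of [5] on the method, the Guignard constraint qualification for the subproblems. Section 5 closes with some remarks.

*Notation:* We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector, and $\|\cdot\|$ for the Euclidean norm. Further, $\operatorname{supp}(x):=\{i\mid x_i\ne0\}$, $I_0(x):=\{i\mid x_i=0\}$, and $I_g(x):=\{j\mid g_j(x)=0\}$. The sets of convex and of nonnegative combinations of given vectors are denoted by $\operatorname{conv}$ and $\operatorname{cone}$. Finally,
$$\mathcal L(x,\lambda,\mu):=f(x)+\lambda^Tg(x)+\mu^Th(x),\qquad \partial_i\mathcal L:=\partial\mathcal L/\partial x_i .$$

## 2. Preliminaries

If $(x,y)$ is feasible for (1.2), then $y$ vanishes on $\operatorname{supp}(x)$, and hence

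$$n-\kappa\le e^Ty\le n-\|x\|_0. \tag{2.1}$$

Thus $x$ is feasible for (1.1). Conversely, a feasible point $x$ of (1.1) becomes feasible for (1.2) when paired with the indicator vector of $I_0(x)$. In particular, the two problems have the same global minimizers in $x$, as observed in [5].

The following notions are those of [5, Definitions 4.6 and 4.8]. Neither depends on $y$.

**Definition 2.1.** Let $x^*$ be feasible for (1.1).

(a) The point $x^*$ is *M-stationary* if there are $\lambda\ge0$ with $\operatorname{supp}(\lambda)\subseteq I_g(x^*)$, $\mu\in\mathbb R^p$, and $\gamma\in\mathbb R^n$ with $\operatorname{supp}(\gamma)\subseteq I_0(x^*)$ such that $\nabla_x\mathcal L(x^*,\lambda,\mu)+\gamma=0$.

(b) The point $x^*$ satisfies *CC-CPLD* if the following holds for every selection from the vectors
$$\nabla g_j(x)\ \ (j\in I_g(x^*)),\qquad \nabla h_j(x)\ \ (j=1,\dots,p),\qquad e_i\ \ (i\in I_0(x^*)).$$
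If the selected vectors have a nontrivial vanishing linear combination at $x=x^*$ with nonnegative coefficients on the $\nabla g_j$, then they are linearly dependent for all $x$ near $x^*$.

To treat the three kinds of vectors alike, we list the last two with both signs. The *family associated with* $x^*$ consists of the maps

$$\nabla g_j\ \ (j\in I_g(x^*)),\qquad \pm\nabla h_j\ \ (j=1,\dots,p),\qquad \pm e_i\ \ (i\in I_0(x^*)). \tag{2.2}$$

Let $K(x)$ be the cone generated by their values at $x$. Then M-stationarity of $x^*$ means $-\nabla f(x^*)\in K(x^*)$.

**Definition 2.2.** A finite family of continuous maps $a_\ell:\mathbb R^n\to\mathbb R^n$ has *property* (P) at $\bar x$ if, for every index set $J$ with $0\in\operatorname{conv}\{a_\ell(\bar x)\mid \ell\in J\}$, the vectors $a_\ell(x)$, $\ell\in J$, are linearly dependent for all $x$ near $\bar x$.

Under CC-CPLD, the family (2.2) has property (P) at $x^*$. Indeed, a subfamily containing both members of a $\pm$ pair is dependent everywhere, and every other subfamily is covered by Definition 2.1(b).

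We use Carathéodory's theorem in the following form: every element of a finitely generated cone is a nonnegative combination of linearly independent generators. (Take a representation with the fewest terms. If its vectors satisfied a linear relation, subtracting a suitable multiple of that relation would remove a term and keep all coefficients nonnegative.)

**Lemma 2.3.** *Let $(a_\ell)$ have property* (P) *at $\bar x$. If $x^k\to\bar x$, $v^k\to v$, and $v^k\in\operatorname{cone}\{a_\ell(x^k)\}$, then $v\in\operatorname{cone}\{a_\ell(\bar x)\}$.*

*Proof.* By Carathéodory's theorem and scaling, we can write
$$\alpha_0^kv^k=\sum_{\ell\in J}\alpha_\ell^k\,a_\ell(x^k),\qquad \alpha^k\ge0,\qquad \alpha_0^k+\sum_{\ell\in J}\alpha^k_\ell=1,$$
with linearly independent vectors $a_\ell(x^k)$, $\ell\in J$. Along a subsequence, $J$ is fixed and $\alpha^k\to\alpha$, so $\alpha_0v=\sum_{\ell\in J}\alpha_\ell a_\ell(\bar x)$. If $\alpha_0=0$, then (P) contradicts the independence for large $k$. Hence we may divide by $\alpha_0>0$. □

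## 3. The regularization method and its convergence

### 3.1. The regularized program

For $t\ge0$, the regularization function of [8] is

$$\varphi(a,b;t):=\begin{cases}(a-t)(b-t)&\text{if }a+b\ge2t,\\[2pt] -\tfrac12\big[(a-t)^2+(b-t)^2\big]&\text{if }a+b<2t.\end{cases} \tag{3.1}$$

It equals $(a-t)(b-t)-\frac12\min\{a+b-2t,0\}^2$ and is therefore continuously differentiable. The second branch is strictly negative, and $\varphi\le0$ holds exactly when $\min\{a,b\}\le t$. The regularized program $\mathrm{NLP}(t)$ of [5] is

$$\begin{aligned}\min_{x,y} f(x)\quad\text{s.t.}\quad& g(x)\le0,\quad h(x)=0,\quad e^Ty\ge n-\kappa,\quad 0\le y\le e,\\ &\varphi(\sigma x_i,y_i;t)\le0\qquad (i=1,\dots,n,\ \ \sigma=\pm1).\end{aligned}$$

The constraints in the second line say that

$$\min\{|x_i|,y_i\}\le t\qquad(i=1,\dots,n). \tag{3.2}$$

In particular, $\mathrm{NLP}(0)$ has the same feasible set as (1.2).

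**Lemma 3.1.** *Let $(x,y)$ be a KKT point of $\mathrm{NLP}(t)$, and let $\lambda,\mu$ be the multipliers of $g,h$. Then*

$$(x_i^2-t^2)\,\partial_i\mathcal L(x,\lambda,\mu)=0\qquad(i=1,\dots,n). \tag{3.3}$$

*Proof.* The KKT equation for the variable $x_i$ reads

$$\partial_i\mathcal L(x,\lambda,\mu)+\sum_{\sigma=\pm1}\sigma\,\tau_{i\sigma}\,\partial_a\varphi(\sigma x_i,y_i;t)=0, \tag{3.4}$$

where the multiplier $\tau_{i\sigma}$ is zero unless $\varphi(\sigma x_i,y_i;t)=0$. The zeros of $\varphi$ lie in the first branch of (3.1), where $(a-t)\,\partial_a\varphi=\varphi$. Multiplying (3.4) by $x_i^2-t^2=(\sigma x_i+t)(\sigma x_i-t)$ therefore annihilates both terms of the sum. □

At $t=0$, equation (3.3) says that $\nabla_x\mathcal L$ vanishes on $\operatorname{supp}(x)$. This is the equation of M-stationarity, so it only remains to pass to the limit.

### 3.2. Convergence result

The next statement is [5, Theorem 5.3].

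**Theorem 3.2.** *Let $t_k\downarrow0$, and let $(x^k,y^k)$ be KKT points of $\mathrm{NLP}(t_k)$ converging to $(x^*,y^*)$. Then $(x^*,y^*)$ is feasible for (1.2), and $x^*$ is feasible for (1.1). If CC-CPLD holds at $x^*$, then $x^*$ is M-stationary.*

*Proof.* Feasibility follows by taking limits in the constraints, using (3.2) and (2.1).

Let $\lambda^k\ge0$ and $\mu^k$ be the multipliers of $g$ and $h$. For large $k$, we have $|x_i^k|>t_k$ for all $i\in\operatorname{supp}(x^*)$, and $\lambda_j^k=0$ for all $j\notin I_g(x^*)$. By (3.3), the vector $\nabla_x\mathcal L(x^k,\lambda^k,\mu^k)$ is then a linear combination of the $e_i$ with $i\in I_0(x^*)$. Thus $-\nabla f(x^k)\in K(x^k)$, and Lemma 2.3 yields $-\nabla f(x^*)\in K(x^*)$. □

The KKT equations for the variables $y_i$ and the signs of the $\tau_{i\sigma}$ were never used. The convergence of $y^k$ served only to establish feasibility.

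## 4. Properties of the regularized subproblems

### 4.1. Inexact KKT points

As in [9], call $z$ an *$\varepsilon$-stationary point* of $\min F(z)$ s.t. $G(z)\le0$, $H(z)=0$ if there are multipliers $\eta,\zeta$ such that
$$\|\nabla(F+\eta^TG+\zeta^TH)(z)\|_\infty\le\varepsilon$$
and, for all $j$,
$$G_j(z)\le\varepsilon,\qquad \eta_j\ge-\varepsilon,\qquad |\eta_jG_j(z)|\le\varepsilon,\qquad |H_j(z)|\le\varepsilon.$$

That the method tolerates such errors is due to Kanzow, Raharja, and Schwartz [7]. In our approach it follows from the inequality

$$|(a-t)\,\partial_a\varphi(a,b;t)|\le2\,|\varphi(a,b;t)|. \tag{4.1}$$

This holds everywhere, since the left-hand side is $|\varphi|$ in the first branch of (3.1) and $(a-t)^2$ in the second.

**Theorem 4.1.** *Let $t_k\downarrow0$ and $\varepsilon_k\downarrow0$, and let $(x^k,y^k)$ be $\varepsilon_k$-stationary points of $\mathrm{NLP}(t_k)$ with $x^k\to x^*$. Then $x^*$ is feasible for (1.1). If CC-CPLD holds at $x^*$, then $x^*$ is M-stationary.*

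*Proof.* The sequence $y^k$ is bounded. For any accumulation point $y^*$, the pair $(x^*,y^*)$ is feasible for $\mathrm{NLP}(0)$ by continuity, so $x^*$ is feasible for (1.1).

Equation (3.4) now holds up to an error $\varepsilon_k$, and $|\tau^k_{i\sigma}\varphi(\sigma x_i^k,y_i^k;t_k)|\le\varepsilon_k$. For $i\in\operatorname{supp}(x^*)$ and large $k$, inequality (4.1) gives
$$|\partial_i\mathcal L(x^k,\lambda^k,\mu^k)|\le\varepsilon_k+\frac{4\varepsilon_k}{|x_i^k|-t_k}\longrightarrow0 .$$
Replace $\lambda_j^k$ by $\max\{\lambda_j^k,0\}$ for $j\in I_g(x^*)$ and by $0$ otherwise. These changes tend to zero, because $\lambda_j^k\ge-\varepsilon_k$ and $|\lambda_j^kg_j(x^k)|\le\varepsilon_k$. Hence $r^k-\nabla f(x^k)\in K(x^k)$ for some $r^k\to0$, and Lemma 2.3 applies. □

### 4.2. The Guignard constraint qualification

Let $C$ be a set described by finitely many continuously differentiable constraints, and let $z\in C$. The tangent cone $T_C(z)$ consists of all limits of $(z^k-z)/s_k$ with $z^k\in C$ and $s_k\downarrow0$. The linearization cone $L_C(z)$ consists of the directions that have a nonpositive inner product with the gradients of the active inequalities and are orthogonal to the gradients of the equalities. A star denotes the polar cone. The *Guignard constraint qualification* (GCQ) is the equality $T_C(z)^*=L_C(z)^*$, in which the inclusion $\supseteq$ always holds.

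It is known that CPLD implies GCQ; see, e.g., [1]. For completeness, we derive this from Lemma 2.3 by a penalty argument of the type used by McShane [11].

**Lemma 4.2.** *Let $\hat x\in C=\{x\mid c_\ell(x)\le0\ \forall\ell\}$, with finitely many continuously differentiable $c_\ell$. Suppose that the gradients of the constraints active at $\hat x$ have property* (P) *at $\hat x$. Then every $w\in T_C(\hat x)^*$ is a nonnegative combination of these gradients at $\hat x$.*

*Proof.* For $s,\rho>0$, let $x^s$ minimize the coercive function
$$\|x-\hat x-sw\|^2+\rho\sum_\ell\max\{c_\ell(x),0\}^2 .$$
Comparison with $\hat x$ bounds both summands at $x^s$ by $s^2\|w\|^2$. As $\rho\to\infty$, the minimizers therefore remain bounded and accumulate only in $C$. Choose $\rho=\rho(s)$ so that $\operatorname{dist}(x^s,C)\le s^2$.

The vectors $d^s:=(x^s-\hat x)/s$ satisfy $\|d^s-w\|\le\|w\|$, that is, $\|d^s\|^2\le2w^Td^s$. They are bounded, and every accumulation point $d$ for $s\downarrow0$ belongs to $T_C(\hat x)$. Thus $\|d\|^2\le2w^Td\le0$, which shows $d^s\to0$.

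The optimality condition at $x^s$ is
$$w-d^s=\frac{\rho}{s}\sum_\ell\max\{c_\ell(x^s),0\}\,\nabla c_\ell(x^s).$$
For small $s$, only constraints active at $\hat x$ contribute to the sum. Now apply Lemma 2.3. □

The following result contains [5, Theorem 5.4]. The proof there decomposes the feasible set into branches indexed by sets of biactive indices. We instead vary $x$ and $y$ separately. This idea is taken from Krulikovski, Ribeiro, and Sachine [10, Theorem 3.3], who used it for (1.2) with linear constraints.

**Theorem 4.3.** *Let $x^*$ be feasible for (1.1) and satisfy CC-CPLD. Then there are $r,\bar t>0$ such that, for all $t\in(0,\bar t\,]$, GCQ holds at every feasible point $(\hat x,\hat y)$ of $\mathrm{NLP}(t)$ with $\|\hat x-x^*\|\le r$.*

*Proof.* Each subfamily of (2.2) is either linearly dependent throughout a neighborhood of $x^*$, or its convex hull misses $0$ at $x^*$ and hence throughout a neighborhood. There are finitely many subfamilies, so (2.2) has property (P) at every point of some open set $U\ni x^*$. Choose $r,\bar t>0$ such that every $x$ with $\|x-x^*\|\le r$ satisfies
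$$x\in U,\qquad g_j(x)<0\ \ (j\notin I_g(x^*)),\qquad |x_i|>\bar t\ \ (i\in\operatorname{supp}(x^*)).$$

Let $t$ and $(\hat x,\hat y)$ be as in the statement, and let $Z$ be the feasible set of $\mathrm{NLP}(t)$. By (3.2), its slices through $(\hat x,\hat y)$ are $C\times\{\hat y\}$ and $\{\hat x\}\times D$, where
$$\begin{aligned}C&:=\{x\mid g(x)\le0,\ \ \pm h(x)\le0,\ \ \pm x_i\le t\text{ whenever }\hat y_i>t\},\\ D&:=\{y\mid e^Ty\ge n-\kappa,\ \ 0\le y\le e,\ \ y_i\le t\text{ whenever }|\hat x_i|>t\}.\end{aligned}$$
Hence any $(w_x,w_y)\in T_Z(\hat x,\hat y)^*$ satisfies $w_x\in T_C(\hat x)^*$ and $w_y\in T_D(\hat y)^*$.

The active gradients of $C$ at $\hat x$ form a subfamily of (2.2), and those of $D$ are constant. Both families therefore have property (P). By Lemma 4.2, $w_x$ and $w_y$ are nonnegative combinations of the respective active gradients.

Each of these gradients, padded with zeros, lies in $L_Z(\hat x,\hat y)^*$. This is immediate for the constraints shared with $\mathrm{NLP}(t)$. For the others, the constraint $\varphi(\sigma x_i,y_i;t)\le0$ is active and has the gradient
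$$(\hat y_i-t)(\sigma e_i,0)\quad\text{if }\sigma\hat x_i=t<\hat y_i,\qquad\qquad(\sigma\hat x_i-t)(0,e_i)\quad\text{if }\hat y_i=t<\sigma\hat x_i,$$
with a positive scalar factor in both cases. Since $L_Z(\hat x,\hat y)^*$ is a convex cone, it contains $(w_x,0)+(0,w_y)$. □

## 5. Final remarks

The convergence theorem of [5] reduces to the identity (3.3) and the classical Lemma 2.3. The first accounts for the regularization, and the second is the only place where the constraint qualification is used. Lemma 3.1 depends on the particular form of $\varphi$ only through the fact that $(a-t)\,\partial_a\varphi$ vanishes on the zero set of $\varphi$. Theorem 3.2 therefore holds, with the same proof, for any continuously differentiable function that has this property and describes the same set $\min\{a,b\}\le t$.
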